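\documentclass[12pt,oneside]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[$H^1$-stabilization with an arbitrary power]{Eventual $H^1$-stabilization of the complex Ginzburg-Landau equation with an arbitrary power by finite-parameter feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that a fixed feedback built from finitely many Fourier modes or volume elements drives every weak solution of the dissipative complex Ginzburg-Landau equation, on a smooth bounded domain or a box, exponentially to zero in $H^1$ and in $W^{1,\infty}$, provided an explicit spectral margin is positive. The estimate holds after a waiting time independent of the solution, with no restriction on the power $p$, the dimension $n$, the dispersion, or the size of the data. For Fourier modes, the condition and the rate are optimal. With a large enough margin, the same controllers steer solutions to a given bounded solution of the uncontrolled equation. Nodal observables are treated in $H^1$ for $n=1$. If $p\le 4/n$, the $H^1$-decay of solutions with $H^1$ data needs no waiting time. An example with $n=1$ and large $p$ shows that in general the waiting time cannot be dropped.
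\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
The complex Ginzburg-Landau equation (CGLE) governs the amplitude of an extended system near an oscillatory instability; see \cite{AK} for the physical background. We take it in the form
\begin{equation}\label{CGLE}
u_t-(\lambda+i\alpha)\Delta u+(\kappa+i\beta)|u|^pu-\gamma u=0,\quad x\in\Omega,\ t>0,
\end{equation}
with $\lambda,\kappa,\gamma,p>0$ and $\alpha,\beta\in\mathbb R$. Throughout, $\Omega\subset\mathbb R^n$ is a smooth bounded domain or a box, and the boundary condition is the homogeneous Dirichlet or Neumann one.

Azouani and Titi \cite{AT} proposed to stabilize dissipative equations by feeding back finitely many determining parameters; see also \cite{LT}. Kalantarova and \"Ozsar\i\ \cite{KO} carried this out for \eqref{CGLE}, and theirs is the work closest to ours. They obtained $L^2$-decay with Fourier modes and, for $n=1$, with volume elements and nodal observables. Their $H^1$-decay theorem, for Fourier modes, requires $p<4/n$, or $p=4/n$ and small data. It thus leaves out the cubic equation in three dimensions. Their steering theorems are in $L^2$ and restrict $|\beta|/\kappa$.

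Later results in Sobolev norms include global stabilization to trajectories for the real cubic Schl\"ogl equation \cite{KR} (see \cite{AKR} for $L^2$), and semiglobal stabilization of semilinear parabolic systems \cite{R}, where the controller depends on the size of the data. For the CGLE there are local $H^1$ results with more restricted actuators, namely a boundary feedback on an interval \cite{MOY} and interior feedbacks for the cubic equation \cite{XZ}.

The obstacle to a global result for $p>4/n$ is regularity. There is no maximum principle, and for general $\alpha,\beta$ one has only the $L^2$ energy, which is supercritical. Weak solutions exist \cite{DGL}, and Yan \cite{Y} proved partial regularity for suitable weak solutions when $p<1+4/n$; see the summary in \cite{PS}. Singularities were found numerically in \cite{PS}. For $\kappa=0$ and particular parameters, their existence was proved in \cite{DF}, and they can cause non-uniqueness \cite{DS}. Results that derive regularity of reaction-diffusion systems from $L^2$-closeness to an equilibrium, such as \cite{T}, also limit the growth of the nonlinearity.

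Our main tool is Lemma \ref{key}. It says that, for every $p$ and $n$, a weak solution that is $L^2$-close to a bounded function at one instant is bounded shortly afterwards. With it we obtain the following.
\begin{enumerate}
\item Decay in $W^{1,\infty}$ of all weak solutions, after a common waiting time, for all $p,n,\alpha,\beta$, with Fourier modes or volume elements whose margin $\sigma$ is positive (Theorem \ref{main}, the main result).
\item $H^1$-decay from $t=0$ for arbitrary $H^1$ data when $p\le4/n$.
\item Steering in $W^{1,\infty}$, for large $\sigma$ and after a waiting time: (i) to bounded solutions for all $p$, (ii) to all solutions for $p\le 4/n$.
\item Eventual $H^1$-stabilization and steering to bounded solutions with nodal observables, for $n=1$ and all $p$.
\item A lower bound on the waiting time, for $n=1$, large $p$ and suitable coefficients. It shows that the estimate in (2) does not extend to all powers.
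\end{enumerate}

\begin{rem}[\emph{Notation and weak solutions}]
We write
\[
a=\lambda+i\alpha,\quad b=\kappa+i\beta,\quad f(u)=|u|^pu,\quad F(u)=bf(u)-\gamma u.
\]
The $L^q(\Omega)$ norm is $\|\cdot\|_q$, and $\|\cdot\|=\|\cdot\|_2$. Let $V=H_0^1(\Omega)$ or $H^1(\Omega)$ according to the boundary condition, and let $A=-\Delta:V\to V'$, with eigenvalues $0\le\lambda_1<\lambda_2\le\dots$ and orthonormal eigenfunctions $\omega_k$. A constant is \emph{structural} if it depends only on $\Omega,a,b,\gamma,p$ and the boundary condition.

The semigroup $S(t)=e^{-atA}$ satisfies, for $0<t\le1$ and a structural $K\ge1$,
\begin{equation}\label{sg}
\begin{aligned}
\|S(t)\phi\|_r&\le Kt^{-\frac n2(\frac1q-\frac1r)}\|\phi\|_q,&&1\le q\le r\le\infty,\\
\|\nabla S(t)\phi\|_r&\le Kt^{-1/2}\|\phi\|_r,&&r=2,\infty.
\end{aligned}
\end{equation}
The first line follows from Gaussian kernel bounds at complex times \cite[Ch.~6--7]{O}; for $q=1$ it also holds for finite measures. The second is the usual estimate for the heat semigroup (\cite[Ch.~3]{L}, or reflection for a box), applied to $S(t)=e^{-\lambda tA/2}e^{-(a-\lambda/2)tA}$.

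Given $g\in L^2(0,T;V')$, a \emph{weak solution} of
\begin{equation}\label{forced}
u_t+aAu+F(u)=g
\end{equation}
on $[0,T]$ is a function in $\mathcal X=L^2(0,T;V)\cap L^{p+2}(\Omega\times(0,T))$ that satisfies the equation in $\mathcal X'$. If no interval is named, this is required for every $T$. Whenever $z\in\mathcal X$ and $z_t\in\mathcal X'$, one has $z\in C([0,T];L^2)$ and $\frac d{dt}\|z\|^2=2\re\langle z_t,z\rangle$; see \cite[Ch.~II]{CV}. Duhamel's formula follows by testing with the $\omega_k$. The Galerkin method gives a weak solution of each controlled system below for every datum in $L^2$. We assume neither uniqueness nor further smoothness.
\end{rem}

\section{Stabilization with finitely many Fourier modes or volume elements}
This section concerns the system
\begin{equation}\label{cl}
u_t+aAu+F(u)=-\mu Iu,\qquad u(0)=u_0\in L^2(\Omega),
\end{equation}
where $\mu>0$ and $I$ is one of two operators. To each we attach a \emph{margin} $\sigma$.

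\smallskip
\noindent(FM) \emph{Fourier modes}:
\[
I\phi=\sum_{k=1}^N(\phi,\omega_k)\omega_k,\qquad \sigma=\min\{\lambda\lambda_1+\mu,\ \lambda\lambda_{N+1}\}-\gamma.
\]
(VE) \emph{Volume elements}: if $J_1,\dots,J_N$ are the open cubes of the grid $h\mathbb Z^n$ that meet $\Omega$,
\[
I\phi=\sum_{k=1}^N\Big(h^{-n}\int_{J_k\cap\Omega}\phi\Big)\chi_{J_k\cap\Omega},\qquad \sigma=\min\{\mu,\ \lambda\pi^2h^{-2}\}-\gamma.
\]
For (VE) with the Neumann condition, we require $\Omega$ to be a box tiled by these cubes.

\begin{thm}[$L^2$-decay]\label{L2}
Every weak solution of \eqref{cl} satisfies
\begin{equation}\label{L2est}
\|u(t)\|\le e^{-\sigma t}\Big(\|u_0\|^{-p}+p\kappa|\Omega|^{-p/2}\int_0^te^{-p\sigma s}ds\Big)^{-1/p},\quad t\ge0.
\end{equation}
For {\rm(FM)}, and for {\rm(VE)} with the Neumann condition, the rate is optimal: no bound $\|u(t)\|\le Ce^{-\delta t}\|u_0\|$ with $\delta>\sigma$ holds for all small data, and if $\sigma>0$ there are solutions with $\|u(t)\|\ge\frac12e^{-\sigma t}\|u_0\|>0$ for all $t$.
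\end{thm}

\begin{thm}[$H^1$-decay for every power]\label{main}
Let $n\ge1$, $p>0$ and $\alpha,\beta\in\mathbb R$ be arbitrary, and let $\sigma>0$. There are $T_*,C>0$, depending only on the equation and the controller, such that every weak solution of \eqref{cl} satisfies
\begin{equation}\label{mainest}
\|u(t)\|_{H^1}+\|u(t)\|_{W^{1,\infty}}\le Ce^{-\sigma t}\min\{1,\|u_0\|\},\quad t\ge T_*.
\end{equation}
If $\sigma\ge1$, one can take $T_*=C_*\sigma^{-1}\log(2+\mu N)$ with $C_*$ structural.
\end{thm}

\begin{thm}[$H^1$-decay without waiting]\label{crit}
Let $p\le4/n$, $\sigma>0$ and $u_0\in V$. Then the weak solution of \eqref{cl} is unique and, with $C$ independent of $u_0$,
\[
\|u(t)\|_{H^1}\le Ce^{C\|u_0\|^2}e^{-\sigma t}\|u_0\|_{H^1},\quad t\ge0.
\]
\end{thm}

\begin{rem}
Theorem 3.2 of \cite{KO} treats (FM) with the Dirichlet condition, $\mu\ge\gamma$ and $\lambda\lambda_{N+1}>\gamma$. It gives $\|\nabla u(t)\|$ any rate below $\lambda_1(\lambda-\gamma/\lambda_{N+1})$. This number is less than both $\sigma$ and $\lambda\lambda_1$, whereas $\sigma\to\infty$ as $\mu,N\to\infty$. The solutions in \cite{KO} are assumed smooth. For any solution that is bounded in $H^1$ on $[0,T_*]$, Theorem \ref{main} gives $\|u(t)\|_{H^1}\le C_ue^{-\sigma t}$ for all $t\ge0$, whatever $p$ is.
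\end{rem}

\subsection{Proof of $L^2$-stabilization}
We sharpen the multiplier computation of \cite{AT,KO}. For $\phi\in V$,
\begin{equation}\label{coer}
\lambda\|\nabla\phi\|^2+\mu(I\phi,\phi)-\gamma\|\phi\|^2\ge\sigma\|\phi\|^2.
\end{equation}
For (FM), this follows from Parseval's identity. For (VE), extend $\phi$ by zero in the Dirichlet case and sum the Poincar\'e inequalities on the cubes. This gives $\|\phi\|^2\le(I\phi,\phi)+(h/\pi)^2\|\nabla\phi\|^2$, and hence \eqref{coer}. The energy identity now yields
\begin{equation}\label{en}
\frac12\frac d{dt}\|u\|^2+\sigma\|u\|^2+\kappa\|u\|_{p+2}^{p+2}\le0.
\end{equation}
By H\"older's inequality, $Y=e^{\sigma t}\|u\|$ obeys $Y'\le-\kappa|\Omega|^{-p/2}e^{-p\sigma t}Y^{p+1}$ while it is positive. Integration gives \eqref{L2est}, for either sign of $\sigma$.

In the cases where optimality is claimed, there is a bounded $\omega$ with $\|\omega\|=1$, $A\omega=\ell\omega$, $I\omega=\iota\omega$ and $\lambda\ell+\mu\iota-\gamma=\sigma$. It is $\omega_1$ or $\omega_{N+1}$ for (FM), and a multiple of $1$ or $\cos(\pi x_1/h)$ for (VE). Take $u_0=\epsilon\omega$. Then $c=(u,\omega)$ solves $c'+(\sigma+i\alpha\ell)c=-b(f(u),\omega)$, and \eqref{en} gives $\int_0^\infty e^{2\sigma s}\|u\|_{p+2}^{p+2}ds\le\epsilon^2/(2\kappa)$. By H\"older's inequality,
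\[
e^{\sigma t}|c(t)|\ge\epsilon-C\int_0^te^{\sigma s}\|u\|_{p+1}^{p+1}ds
\ge\epsilon-C\epsilon^{\frac{2p+2}{p+2}}\Big(\int_0^te^{-p\sigma s}ds\Big)^{\frac1{p+2}}.
\]
The exponent of $\epsilon$ in the last term exceeds $1$. So for each $t$ the right-hand side is at least $\epsilon/2$ when $\epsilon$ is small, and this is uniform in $t$ if $\sigma>0$. Both claims follow. \qed

\subsection{From $L^2$-closeness to boundedness}
Given $g$, we write $G(t)=\int_0^tS(t-s)g(s)\,ds$.

\begin{lem}\label{key}
There are structural constants $c_0,\epsilon_0\in(0,1]$ and $C_0\ge1$ with the following property. Let $M\ge1$ and $0<\tau\le c_0M^{-p}$. Let $u$ be a weak solution of \eqref{forced} on $[0,\tau]$, with $\|G(t)\|_\infty\le M$ on that interval and
\[
u(0)=\phi+\psi,\qquad\|\phi\|_\infty\le M,\qquad\|\psi\|\le\epsilon_0M\tau^{n/4}.
\]
Then $\|u(t)\|_\infty\le C_0M$ for $\tau/2\le t\le\tau$.
\end{lem}

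As in De Giorgi's method, the proof is a superlinear iteration over shrinking time intervals; see \cite{CaV} for systems with diagonal diffusion. Truncations of $u$ do not interact well with a complex diffusion coefficient, so we subtract bounded solutions of the linear equation instead. The gain comes from the dissipation, which bounds the $L^1$ norm of the large part of $F(u)$ by the \emph{square} of the $L^2$ error.

\begin{proof}
\emph{Step 1: splitting the nonlinearity.} Put $\theta=\kappa/(8|b|)$ and $R=C_0M$. Choose first $C_0$ and then $c_0$ so that
\[
C_0\ge4(K+1)/\theta,\qquad C_0^p\ge2\gamma/\kappa,\qquad 2K|b|C_0^pc_0\le\theta/4.
\]
Where $|u|\le R$, we have $|F(u)|\le2|b|R^{p+1}$. Where $|u|>R$, we have $|F(u)|\le2|b||u|^{p+1}$ and
\begin{equation}\label{sector}
\re\big(F(u)\bar u\big)\ge\tfrac\kappa2|u|^{p+2}\ge2\theta R|F(u)|.
\end{equation}
Let $B=F(u)\chi_{\{|u|>R\}}$ and
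\[
w(t)=S(t)\phi+G(t)-\int_0^tS(t-s)\big(F(u)-B\big)ds.
\]
Then $w\in C([0,\tau];L^2)\cap L^2(0,\tau;V)$ and
\[
\|w(t)\|_\infty\le(K+1)M+2K|b|\tau R^{p+1}\le\theta R/2.
\]
The function $z_0=u-w$ has initial value $\psi$ and solves
\begin{equation}\label{zB}
z_t+aAz=-B.
\end{equation}

\emph{Step 2: an energy inequality.} Let $z\in L^2(s,\tau;V)$ be any solution of \eqref{zB} on $[s,\tau]$ with $|u-z|\le\theta R$ there. Then $z\in L^{p+2}$, so the energy identity applies, and \eqref{sector} gives $\re(B\bar z)\ge\theta R|B|$. Hence, for $s\le t\le\tau$,
\begin{equation}\label{enB}
\|z(t)\|^2+2\lambda\int_s^t\|\nabla z\|^2+2\theta R\int_s^t\|B\|_1\le\|z(s)\|^2.
\end{equation}

\emph{Step 3: iteration.} Let $\tau_k=2^{-k-3}\tau$, and let $y_*\le\theta/(4K)$ be a positive structural constant to be fixed below. We construct times $t_k\le\frac\tau2(1-2^{-k})$ and solutions $z_k\in L^2(t_k,\tau;V)$ of \eqref{zB} such that, with $E_k=\|z_k(t_k)\|$,
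\begin{equation}\label{ind}
|u-z_k|\le(1-2^{-k-1})\theta R\ \text{ on }[t_k,\tau],\qquad y_k:=\frac{E_k}{R\tau_k^{n/4}}\le2^{-k}y_*.
\end{equation}
For $k=0$ we take $t_0=0$, and \eqref{ind} holds with $\epsilon_0=8^{-n/4}y_*$. Given $t_k$ and $z_k$, set
\[
z_{k+1}(t)=z_k(t)-S(t-t_k)z_k(t_k)=-\int_{t_k}^tS(t-s)B(s)\,ds.
\]
Apply \eqref{enB} to $z_k$. The first expression for $z_{k+1}$, with the energy identity for $S$, and the second, with \eqref{sg}, give respectively
\[
\int_{t_k}^\tau\|z_{k+1}\|_{H^1}^2\le CE_k^2,\qquad\sup_{[t_k,\tau]}\|z_{k+1}\|_1\le\frac{KE_k^2}{2\theta R}.
\]
Choose $t_{k+1}\in[t_k+\tau_k,t_k+2\tau_k]$ with $\|z_{k+1}(t_{k+1})\|_{H^1}^2\le CE_k^2/\tau_k$. Then $t_{k+1}\le\frac\tau2(1-2^{-k-1})$. Nash's inequality $\|z\|\le C\|z\|_{H^1}^{n/(n+2)}\|z\|_1^{2/(n+2)}$ yields
\[
E_{k+1}\le C\Big(\frac{E_k}{\tau_k^{1/2}}\Big)^{\frac n{n+2}}\Big(\frac{E_k^2}R\Big)^{\frac2{n+2}}=CE_k\,y_k^{\frac2{n+2}}.
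\]
Thus $y_{k+1}\le C_1y_k^{1+2/(n+2)}$, where $C_1$ is structural and does not depend on $y_*$. Fix $y_*$ so that $C_1y_*^{2/(n+2)}\le\frac12$. Then $y_{k+1}\le y_k/2$. Moreover, for $t\ge t_{k+1}$,
\[
\|z_{k+1}(t)-z_k(t)\|_\infty\le K\tau_k^{-n/4}E_k=KRy_k\le2^{-k-2}\theta R.
\]
This proves \eqref{ind} for $k+1$.

\emph{Step 4: conclusion.} By \eqref{enB}, $2\theta R\int_{\tau/2}^\tau\|B\|_1\le E_k^2\to0$. By \eqref{sector}, $B\ne0$ wherever $|u|>R$. Therefore $|u|\le R$ a.e.\ in $\Omega\times(\tau/2,\tau)$. Continuity in $L^2$ extends the bound to every $t\in[\tau/2,\tau]$.
\end{proof}

\begin{lem}\label{smooth}
Let $M\ge1$ and $0<\tau\le c_0M^{-p}$. On $[0,\tau]$, let $u$ be a weak solution of \eqref{forced}, let $v$ be a weak solution of \eqref{CGLE} with $|v|\le M$, and put $z=u-v$. Suppose that
\[
\delta:=\sup_{[0,\tau]}\big(\|z(t)\|+\|G(t)\|_\infty\big)\le\epsilon_0\tau^{n/4}.
\]
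Then $\|z(t)\|_\infty+\|F(u(t))-F(v(t))\|_\infty\le C\delta$ on $[3\tau/4,\tau]$, where $C$ depends only on $M$, $\tau$ and the equation.
\end{lem}

\begin{proof}
Lemma \ref{key}, with $\phi=v(0)$ and $\psi=z(0)$, gives $|u|\le C_0M$ on $[\tau/2,\tau]$. Hence $|F(u)-F(v)|\le C|z|$ there. For $j=0,\dots,n$ let
\[
s_j=\frac\tau2+\frac{j\tau}{4n},\qquad\frac1{q_j}=\frac{n-j}{2n},\qquad m_j=\sup_{[s_j,\tau]}\|z\|_{q_j}.
\]
By \eqref{sg}, $S(t)$ maps $L^{q_j}$ to $L^{q_{j+1}}$ with norm at most $Kt^{-1/4}$. From
\[
z(t)=S(t-s_j)\big(z(s_j)-G(s_j)\big)+G(t)-\int_{s_j}^tS(t-s)\big(F(u)-F(v)\big)ds
\]
we get $m_{j+1}\le C(m_j+\delta)$. Since $m_0\le\delta$ and $q_n=\infty$, the lemma follows.
\end{proof}

\subsection{Proof of $H^1$-stabilization for every power}
Let $D$ be the norm of $I:L^2\to L^\infty$. Then $D\le C\sqrt N$ with $C$ structural. Indeed, for (VE), $D\le h^{-n/2}$ and $Nh^n\ge|\Omega|$. For (FM), take $t=(1+\lambda_N)^{-1}$ and write $I\phi=S(t)\psi$ with $\|\psi\|\le e^\lambda\|\phi\|$; then use \eqref{sg} and Weyl's bound $\lambda_N\le CN^{2/n}$.

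Consider the situation of Lemma \ref{smooth} on an interval $[t-\tau,t]$, with $g=-\mu Iz$ and $\|z\|$ nonincreasing. Then $\|g\|_\infty\le\mu D\|z(t-\tau)\|$, so $\delta\le(1+K\mu D)\|z(t-\tau)\|$. Apply the lemma, and then the gradient bound in \eqref{sg} to Duhamel's formula on $[t-\tau/4,t]$. We find that
\begin{equation}\label{upgrade}
\|z(t-\tau)\|\le\eta:=\frac{\epsilon_0\tau^{n/4}}{1+K\mu D}\quad\Longrightarrow\quad\|z(t)\|_{W^{1,\infty}}\le C\|z(t-\tau)\|.
\end{equation}

Now take $v=0$, $M=1$ and $\tau=c_0/\max\{1,\sigma\}$. By \eqref{en}, $\|u\|$ is nonincreasing. By \eqref{L2est}, there is a structural $C_2$ such that
\[
\|u(s)\|\le e^{-\sigma s}\min\{\|u_0\|,\ C_2\sigma^{1/p}\},\quad s\ge1/\sigma.
\]
So \eqref{upgrade} applies, and gives \eqref{mainest}, for all
\[
t\ge T_*:=\tau+\sigma^{-1}\max\{1,\ \log(C_2\sigma^{1/p}/\eta)\}.
\]
Suppose $\sigma\ge1$. Since $\sigma\le\mu+\lambda\lambda_1$ and $D\le C\sqrt N$, the number $C_2\sigma^{1/p}/\eta$ is at most a structural power of $2+\mu N$. This proves Theorem \ref{main}. \qed

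\subsection{Proof of $H^1$-stabilization without waiting}
If $p\le4/n$, then $\vartheta=\frac{np}{2(p+2)}$ satisfies $\vartheta<1$ and $\frac p{1-\vartheta}\le p+2$. The H\"older, Gagliardo-Nirenberg and Young inequalities give
\begin{equation}\label{GN}
\begin{aligned}
\int_\Omega|u|^p|\phi|^2&\le C\|u\|_{p+2}^p\|\phi\|_{H^1}^{2\vartheta}\|\phi\|^{2-2\vartheta}\\
&\le\epsilon\|\phi\|_{H^1}^2+C_\epsilon\big(1+\|u\|_{p+2}^{p+2}\big)\|\phi\|^2.
\end{aligned}
\end{equation}
By \eqref{en}, $\int_0^\infty\|u\|_{p+2}^{p+2}\le\|u_0\|^2/(2\kappa)$. Two solutions satisfy $|f(u)-f(\tilde u)|\le(p+1)(|u|^p+|\tilde u|^p)|u-\tilde u|$, so uniqueness follows from \eqref{GN} with $\phi=u-\tilde u$ and Gronwall's lemma.

The Galerkin approximations in the basis $(\omega_k)$ also satisfy \eqref{en}. Test their equation with $u+Au$. We have
\[
|(f(u),Au)|\le(p+1)\int_\Omega|u|^p|\nabla u|^2,\qquad|(Iu,Au)|\le\|u\|\|Au\|.
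\]
Using \eqref{GN} with $\phi=\nabla u$, and $\|u\|_{H^2}\le C(\|Au\|+\|u\|)$, we get
\[
\frac d{dt}\|u\|_{H^1}^2\le C\big(1+\|u\|_{p+2}^{p+2}\big)\|u\|_{H^1}^2.
\]
Gronwall's lemma and passage to the limit prove Theorem \ref{crit} on $[0,T_*]$. For $t\ge T_*$ we use \eqref{mainest}. \qed

\section{Steering solutions}
Let $v$ be a weak solution of the uncontrolled equation \eqref{CGLE}. With $I$ and $\sigma$ as in (FM) or (VE), we now study
\begin{equation}\label{st}
u_t+aAu+F(u)=-\mu I(u-v),\qquad u(0)\in L^2(\Omega).
\end{equation}

\subsection{Steering to bounded solutions}
For complex numbers $u,v$, put $\mathcal J=\re\big[b(f(u)-f(v))\overline{(u-v)}\big]$ and $k=4|b|/\kappa$. If $|u|\ge k|v|$, then
\[
\mathcal J\ge\kappa|u|^{p+2}-2|b||u|^{p+1}|v|\ge\tfrac\kappa2|u|^{p+2}\ge2^{-p-3}\kappa|u-v|^{p+2}.
\]
If $|u|<k|v|$, then $|\mathcal J|\le(p+1)|b|k^p|v|^p|u-v|^2$ and $|u-v|\le(k+1)|v|$. Hence there are structural constants $\Theta\ge0$ and $c_1,c_2>0$ such that, for all $u,v\in\mathbb C$,
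\begin{equation}\label{pt}
\mathcal J\ge-\Theta|v|^p|u-v|^2,\qquad\mathcal J\ge c_1|u-v|^{p+2}-c_2|v|^p|u-v|^2.
\end{equation}
We take $\Theta$ to be the least such constant, so that $\Theta\le(p+1)|b|(4|b|/\kappa)^p$.

\begin{thm}[Steering]\label{steer}
Let $n,p,\alpha,\beta$ be arbitrary. Suppose that $|v|\le M$ on $\Omega\times(0,\infty)$ and $\rho:=\sigma-\Theta M^p>0$. Then, for every weak solution $u$ of \eqref{st}, the difference $z=u-v$ satisfies $\|z(t)\|\le e^{-\rho t}\|z(0)\|$ for $t\ge0$, and
\[
\|z(t)\|_{W^{1,\infty}}\le Ce^{-\rho t}\min\{1,\|z(0)\|\},\quad t\ge T_*.
\]
Here $C$ and $T_*$ are independent of $u$, and depend on $v$ only through $M$.
\end{thm}

\begin{proof}
The energy identity for $z$ and \eqref{coer} give
\[
\frac12\frac d{dt}\|z\|^2+\sigma\|z\|^2+\int_\Omega\mathcal J\,dx\le0.
\]
By the first inequality in \eqref{pt}, $e^{\rho t}\|z(t)\|$ is nonincreasing. By the second, $z$ satisfies \eqref{en} with $\sigma-c_2M^p$ and $c_1$ in place of $\sigma$ and $\kappa$. The corresponding form of \eqref{L2est} bounds $\|z(1)\|$ independently of $z(0)$. Therefore
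\begin{equation}\label{zdec}
\|z(t)\|\le Ce^{-\rho t}\min\{1,\|z(0)\|\},\quad t\ge1.
\end{equation}
Now apply \eqref{upgrade} with $\tau=c_0\max\{1,M\}^{-p}$.
\end{proof}

\begin{rem}
The steering proof in \cite{KO} rests on $\mathcal J\ge0$, that is, on $\Theta=0$. By \cite[Lemma 2.1]{OY} this holds when $|\beta|\le2\kappa\sqrt{p+1}/p$, and then $\rho=\sigma$ for every $M$. In that range the $L^2$ estimate needs no bound on $v$.
\end{rem}

\subsection{Steering to any solution when $p\le4/n$}

\begin{cor}
Let $p\le4/n$. There is a structural $M_*$ with the following property. If $\rho:=\sigma-\Theta M_*^p>0$, then all weak solutions $v$ of \eqref{CGLE} and $u$ of \eqref{st} satisfy $\|u(t)-v(t)\|_{W^{1,\infty}}\le Ce^{-\rho t}$ for $t\ge T_*$, with $C$ and $T_*$ independent of $u$ and $v$.
\end{cor}

\begin{proof}
By Theorem \ref{steer}, it is enough to show that $\|v(t)\|_\infty\le M_*$ for $t\ge2$. The function $v$ satisfies \eqref{en} with $\sigma=-\gamma$. Hence $\|v(t)\|\le C$ for $t\ge1$, and $\int_{t-1}^t\|v\|_{p+2}^{p+2}\le C$ for $t\ge2$, with $C$ structural.

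Fix $t\ge2$, and let $M_j=2^{j/p}$ and $\tau_j=c_02^{-j}$ for $1\le j\le j_0$. The intervals $(t-\tau_j,t-\tau_j/2)$ are disjoint, so one of them contains a time $s$ with $\tau_j\|v(s)\|_{p+2}^{p+2}\le2C/j_0$. For $\psi=v(s)\chi_{\{|v(s)|>M_j\}}$ this gives
\[
\|\psi\|^2\le M_j^{-p}\|v(s)\|_{p+2}^{p+2}\le\frac{2C}{c_0j_0}.
\]
Since $p\le4/n$, we also have $M_j(t-s)^{n/4}\ge(c_0/2)^{n/4}$. For a large structural $j_0$, Lemma \ref{key} therefore applies on $[s,t]$, and $\|v(t)\|_\infty\le C_0M_{j_0}$.
\end{proof}

\section{$H^1$-stabilization with nodal observables}
Let $\Omega=(0,L)$ and $h=L/N$, and choose points $x_k,\bar x_k\in J_k=[(k-1)h,kh]$. We consider \eqref{st} with
\[
I\phi=h\sum_{k=1}^N\phi(\bar x_k)\delta_{x_k},\qquad\sigma=\lambda_1(\lambda-\mu h^2)+\frac\mu2-\gamma.
\]
Stabilization is the case $v=0$, $M=0$ of the next theorem.

\begin{thm}
Let $p,\alpha,\beta$ be arbitrary. Suppose that $\lambda\ge\mu h^2$, $|v|\le M$ and $\rho:=\sigma-\Theta M^p>0$. Then the conclusions of Theorem \ref{steer} hold, with $H^1$ in place of $W^{1,\infty}$.
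\end{thm}

\begin{proof}
For $x\in J_k$ we have $\|\phi-\phi(x)\|_{L^2(J_k)}\le\frac{2h}\pi\|\phi'\|_{L^2(J_k)}$, and so
\[
h|\phi(x)|^2\ge\tfrac12\|\phi\|_{L^2(J_k)}^2-\tfrac{4h^2}{\pi^2}\|\phi'\|_{L^2(J_k)}^2.
\]
Also $|\phi(x_k)-\phi(\bar x_k)|^2\le h\|\phi'\|_{L^2(J_k)}^2$. Since $2\re(\xi\bar\zeta)=|\xi|^2+|\zeta|^2-|\xi-\zeta|^2$ and $\frac4{\pi^2}+\frac12<\frac{11}{12}$, we obtain $\re\langle I\phi,\phi\rangle\ge\frac12\|\phi\|^2-\frac{11}{12}h^2\|\phi'\|^2$. Consequently
\[
\frac12\frac d{dt}\|z\|^2+\sigma\|z\|^2+\frac{\mu h^2}{12}\|z_x\|^2+\int_\Omega\mathcal J\,dx\le0.
\]
As before, $e^{\rho t}\|z\|$ is nonincreasing and \eqref{zdec} holds.

Let $\tau=c_0\max\{1,M\}^{-p}$ and $d=\|z(t-\tau)\|$. The last inequality also gives $\int_{t-\tau}^t\|z\|_{H^1}^2\le Cd^2$. Since $\|z\|_\infty^2\le C\|z\|\|z\|_{H^1}$, it follows that $\int_{t-\tau}^t\|z\|_\infty^4\le Cd^4$. The measure $Iz$ has total variation at most $L\|z\|_\infty$. By \eqref{sg} and H\"older's inequality, for $t-\tau\le t'\le t$,
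\[
\Big\|\int_{t-\tau}^{t'}S(t'-s)\mu Iz\,ds\Big\|_\infty\le C\int_{t-\tau}^{t'}(t'-s)^{-1/2}\|z\|_\infty\,ds\le Cd.
\]
In view of \eqref{zdec}, Lemma \ref{smooth} applies for all $t$ beyond some $T_*$. It gives $\|z\|_\infty+\|F(u)-F(v)\|_\infty\le Cd$ on $[t-\tau/4,t]$. Finally, $S(s)$ maps finite measures into $H^1$ with norm at most $Cs^{-3/4}$. Duhamel's formula on $[t-\tau/4,t]$ yields $\|z(t)\|_{H^1}\le Cd$, and \eqref{zdec} completes the proof.
\end{proof}

\section{Necessity of a waiting time}
We return to \eqref{cl}, on $\Omega=(0,L)$, with $h=L/N$ in the case (VE).

\begin{thm}\label{wait}
Fix $\lambda,\gamma,L>0$ and $\alpha\ne0$. For every sufficiently large $p$ there are $\kappa>0$, $\beta\in\mathbb R$ and $c>0$ such that the following holds. For all $N\ge1$ and $\mu>0$, for both {\rm(FM)} and {\rm(VE)}, and for either boundary condition, \eqref{cl} has a weak solution with $u_0\in V$ and $\|u(t)\|_{H^1}\to\infty$ as $t\uparrow cN^{-2}$.
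\end{thm}

For these coefficients, $\mu=N^2$ and $N$ large, the best waiting time in Theorem \ref{main} thus lies between $cN^{-2}$ and $CN^{-2}\log N$.

The proof arranges singularities so that the controller does not see them. It uses the profile equation of \cite{PS}. The profiles in \cite{DF} have $\kappa=0$, so we construct one with $\kappa>0$. For large $p$ the nonlinearity acts almost at a single point, which recalls the Schr\"odinger profiles with a point nonlinearity in \cite{HL}.

\subsection{A self-similar profile}

\begin{lem}\label{prof}
Let $\alpha\ne0$. For every large $p$ there are $b,\nu\in\mathbb C$ with $\re b>0$ and $\re\nu=1/p$, and a smooth even solution of
\begin{equation}\label{Q}
aQ''-\tfrac12yQ'-\nu Q=bf(Q),\quad Q(0)=1,\quad|Q(y)|\le C(1+|y|)^{-2/p}.
\end{equation}
\end{lem}

\begin{proof}
By conjugation we may assume $\alpha>0$. Put $k=p^{1/3}$ and $\nu=(1+ik)/p$, so that $|\nu|\le2k^{-2}$. For a complex parameter $w$, put $\zeta=\frac12w\im w$ and $b=a\nu k\zeta$. We seek $Q=\exp(\nu\int_0^yP)$ for $y\ge0$. With $m=|Q|^p$, it suffices to solve
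\begin{equation}\label{Pm}
P'=\frac y{2a}P+\frac1a-\nu P^2+k\zeta m,\qquad m'=(\re P-k\im P)m,
\end{equation}
with $P(0)=0$, $m(0)=1$, and $m=O(y^{-2})$ at infinity.

The function $P_0(y)=-2\int_0^\infty e^{-as^2-sy}ds$ solves $P'=\frac y{2a}P+\frac1a$. It satisfies $P_0=-2/y+O(y^{-3})$, and $w_0:=P_0(0)=-\sqrt{\pi/a}$. Moreover,
\[
\im P_0(y)=\int_0^\infty r^{-1/2}e^{-\lambda r-y\sqrt r}\sin(\alpha r)\,dr>0,\quad y\ge0,
\]
because the factor multiplying the sine is strictly decreasing. Also $\re(iaw_0)=\sqrt\pi\im\sqrt a>0$. Let $P_w=P_0+(w-w_0)e^{y^2/(4a)}$. Fix $c'>0$ and a small closed disc $\mathcal D$ centered at $w_0$ such that $\re(iaw)>0$ and $\im P_w\ge4c'$ on $[0,1]$ for all $w\in\mathcal D$. Then $\re b>0$ on $\mathcal D$ for large $k$. All estimates below are uniform in $w\in\mathcal D$.

\emph{The interval $[0,1]$.} In the variable $\xi=ky$, \eqref{Pm} is, on bounded sets, an $O(1/k)$ perturbation of $P_\xi=\zeta m$, $m_\xi=-m\im P$. With our initial values, this limit system has the solution
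\[
P=w\tanh(\tfrac12\xi\im w),\qquad m=\cosh^{-2}(\tfrac12\xi\im w).
\]
So for any small $\epsilon>0$ there is $\xi_0$ such that, for large $k$, we have $|P-P_w|\le\epsilon$ and $m\le\epsilon$ at $y_0=\xi_0/k$. For $y\in[y_0,1]$, as long as $|P-P_w|\le c'$, we have $m'\le-2c'km$ and hence $\int_{y_0}^ykm\le C\epsilon$. Since
\[
(P-P_w)'=\frac y{2a}(P-P_w)-\nu P^2+k\zeta m,
\]
we get $|P-P_w|\le C(\epsilon+k^{-2})<c'$. The solution therefore exists on $[0,1]$ and depends continuously on $w$. As $\epsilon$ was arbitrary,
\begin{equation}\label{inner}
P(1)=P_w(1)+o(1)\quad(k\to\infty),\qquad m(1)\le e^{-c'k}.
\end{equation}

\emph{The interval $[1,\infty)$.} Keeping this value of $m(1)$, we seek $P=P_0+Z$ with
\begin{align*}
Z(y)&=\int_y^\infty e^{(y^2-s^2)/(4a)}(\nu P^2-k\zeta m)(s)\,ds,\\
m(y)&=m(1)\exp\int_1^y(\re P-k\im P).
\end{align*}
We work in the ball $\sup_{y\ge1}y^3|Z|\le1/k$ of continuous functions. There $|P|\le C/y$, and $m\le Ce^{-c'k}y^{-2}$ because $\im P_0>0$. Since $\re(1/a)>0$, we have $\int_y^\infty|e^{(y^2-s^2)/(4a)}|s^{-2}ds\le Cy^{-3}$. The map defined by the integral thus takes values of norm at most $C(k^{-2}+ke^{-c'k})$, and its Lipschitz constant is at most $C(k^{-2}+k^2e^{-c'k})$. For large $k$ it has a fixed point. This fixed point is continuous in $w$ and gives a solution of \eqref{Pm} on $[1,\infty)$.

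By \eqref{inner}, the two values of $P(1)$ differ by $(w-w_0)e^{1/(4a)}+o(1)$, continuously in $w$. By Brouwer's theorem, they agree for some $w\in\mathcal D$.
\end{proof}

\subsection{Proof of Theorem \ref{wait}}
Take $p>1$, $b$, $\nu$, $Q$ from Lemma \ref{prof}. For $t<0$, the function $U=|t|^{-\nu}Q(x/\sqrt{|t|})$ solves $U_t-aU_{xx}+bf(U)=0$ on $\mathbb R$, and $|U|\le C\min\{|t|^{-1/p},|x|^{-2/p}\}$. We first transfer this singularity to an interval by the Lyapunov-Perron method (compare \cite[Section 2]{DS}). Below, $f'$ is the real derivative of $f$.

\emph{Step 1: the linearized equation.} Let $E$ be the real Banach space of even continuous functions $\mathbb R\to\mathbb C$ vanishing at infinity. Put $y=x/\sqrt{|t|}$, $s=-\log|t|$ and $\phi=|t|^{-\nu}\Phi(y,s)$. Then
\begin{equation}\label{lin}
\phi_t-a\phi_{xx}+bf'(U)\phi=g
\end{equation}
becomes $\Phi_s=a\Phi_{yy}-\frac12y\Phi_y-\nu\Phi-bf'(Q)\Phi+|t|^{\nu+1}g$. Without the last two terms, this equation generates the strongly continuous semigroup
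\[
\mathcal T_0(s)\Phi(y)=e^{-\nu s}\big(e^{a(1-e^{-s})\partial^2}\Phi\big)(e^{-s/2}y),\qquad\|\mathcal T_0(s)\|_{E\to E}\le Ce^{-s/p}.
\]
Let $\mathcal T$ be its perturbation by the bounded operator $-bf'(Q)$. Since $Q$ vanishes at infinity, $f'(Q)\mathcal T_0(s)$ is compact for $s>0$ by the Arzel\`a-Ascoli theorem. Duhamel's formula then shows that $\mathcal T(1)-\mathcal T_0(1)$ is compact; see \cite[Appendix C]{EN}. So the spectrum of the complexified $\mathcal T(1)$ is discrete outside the closed disc of radius $e^{-1/p}$.

Choose $\theta\in(0,1/p)$ such that this spectrum misses the circle of radius $e^{-\theta}$. Then $e^{\theta s}\mathcal T(s)$ has an exponential dichotomy \cite[Section V.1]{EN}, with stable and unstable projections $\Pi_-$ and $\Pi_+$. For a forcing $\tilde g$ with $\|\tilde g(s)\|_E\le e^{-\theta s}$ on $[s_0,\infty)$, the formula
\[
\Phi(s)=\int_{s_0}^s\mathcal T(s-s')\Pi_-\tilde g(s')\,ds'-\int_s^\infty\mathcal T(s-s')\Pi_+\tilde g(s')\,ds'
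\]
defines a mild solution with $\|\Phi(s)\|_E\le Ce^{-\theta s}$, where $C$ is independent of $s_0$. For continuous $\phi:[-T,0)\to E$, with $T\le1$, set
\[
[\phi]=\sup_{-T\le t<0}|t|^{1/p-\theta}\|\phi(t)\|_E.
\]
We have found a linear solution operator $g\mapsto\phi=\mathcal Gg$ for \eqref{lin} with $[\mathcal Gg]\le C[\,|t|g\,]$, uniformly in $T$.

\emph{Step 2: a singular solution on $(-1,1)$.} Let $0\le\tilde\gamma\le\gamma L^2$. Let $\chi\in C_c^\infty(-1,1)$ be even, with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]$. Writing $Y=U+\phi$, we solve
\begin{align}
\phi&=\mathcal G\big(-b\{f(Y+r)-f(U)-f'(U)\phi\}\big),\label{fp1}\\
r_t-ar_{xx}&=a\{2(\chi'Y)_x-\chi''Y\}\label{fp2}\\
&\quad+b\{\chi f(Y+r)-f(\chi Y+r)\}+\tilde\gamma(\chi Y+r).\notag
\end{align}
Equation \eqref{fp2} is taken in Duhamel form on $(-1,1)$, with the Dirichlet condition and $r(-T)=0$, and $r$ is extended by zero. We use the ball $[\phi]+\Lambda[r]\le1$, where $\Lambda\ge1$. On it, $|\phi|+|r|\le|t|^{\theta-1/p}\le T^\theta|t|^{-1/p}$.

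The right-hand side of \eqref{fp1} vanishes at $(0,0)$. Since $|f'(Y+r)-f'(U)|\le CT^\theta/|t|$ and $|f'(Y+r)|\le C/|t|$, it has Lipschitz constant $CT^\theta$ in $\phi$ and $C_3$ in $r$, with $C_3\ge1$ independent of $T$ and $\Lambda$.

For \eqref{fp2}, reflection gives $\|S(t)\partial_xg\|_\infty\le Ct^{-1/2}\|g\|_\infty$, and the weight $|t|^{1/p-\theta}$ decreases in time. The second group of terms vanishes for $|x|\le\frac12$. Elsewhere $U$ is bounded, so its pointwise Lipschitz constant is at most $C|t|^{p\theta-1}$. The Duhamel map therefore has Lipschitz constant at most $C(T^{1/2}+T^{p\theta})$. Its value at $(0,0)$ has norm at most $C(T^{1/2}+T^{1-1/p})$.

With $\Lambda=4C_3$ and $T$ small, independently of $\tilde\gamma$, the system is a contraction of the ball. At the fixed point, $Y_t-aY_{xx}=-bf(Y+r)$. Hence $W=\chi Y+r$ is an even solution of
\[
W_t-aW_{xx}+bf(W)-\tilde\gamma W=0,\qquad W(\pm1,t)=0.
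\]
It is bounded on compact subintervals of $[-T,0)$, and testing with eigenfunctions shows that it satisfies Duhamel's formula. So it is a weak solution on these subintervals, with $W(t)\in H_0^1$ for $t>-T$. Furthermore, $|W(0,t)|\ge(1-T^\theta)|t|^{-1/p}$.

\emph{Step 3: hiding the singularity from the controller.} Extend $W$ to $\mathbb R$ by odd reflections, so that $W(x+2,t)=-W(x,t)$. Put $\ell=L/(4N)$, $\tilde\gamma=\gamma\ell^2$ and
\[
u(x,t)=\ell^{-2/p}\,W\Big(\frac x\ell+d,\ \frac t{\ell^2}-\frac T2\Big),
\]
where $d=0$ in the Neumann case and $d=1$ in the Dirichlet case. Then $u$ solves \eqref{CGLE} with the boundary condition, and $u(0)\in V$.

Since $u(x+h/2,t)=-u(x,t)$ with $h=L/N$, all cell averages of $u$ vanish. Its cosine or sine series contains only the frequencies $j\pi/L$ with $j$ an odd multiple of $2N$. Thus $Iu=0$ for both controllers, and $u$ solves \eqref{cl} for every $\mu$.

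As $t\uparrow\ell^2T/2=cN^{-2}$, we have $\|u(t)\|_\infty\to\infty$, and hence $\|u(t)\|_{H^1}\to\infty$. By the energy identity, $u$ belongs to $\mathcal X$ up to that time. It therefore has a limit in $L^2$ and can be continued as a weak solution. \qed

\begin{rem}
Theorem \ref{wait} does not determine all the parameters with $p>4/n$ for which a waiting time is needed. For $p>4/n$, we also make no claim about steering in $H^1$ to unbounded targets.
\end{rem}

\end{document}
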